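# Gaming Helps, Slowly: The Worst Case of Natural Re-Training Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Bechavod, Ligett, Wu and Ziani showed that a learner who periodically re-trains a least-squares model on strategic agents recovers the true regression parameter. Their rate is $T^{-1/2}$, with a constant that depends on the feature covariance. We determine what can be guaranteed for all covariances at once. If agents agree on the relative costs of the $d$ features, accuracy $\epsilon$ requires $\Omega(4^d/\epsilon^4)$ agents, whatever the tie-breaking rule, the epoch sizes fixed in advance, and the final estimator. The original algorithm, suitably tuned, matches this up to factors polynomial in $d$ and $\log(1/\epsilon)$. If two types of agents disagree on relative costs, however slightly, no number of agents suffices. Allowing approximate fits removes the factor $4^d$ but not the exponent $4$.

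## 1 Introduction

People who respond to a scoring rule carry out experiments on the learner's behalf. Bechavod, Ligett, Wu and Ziani [2] showed that the learner need not design these experiments. She can re-fit least squares after every epoch of $n$ agents and break ties toward unexplored directions. After $T$ agents her error is $\tilde O(\sqrt{dT}/(\lambda n))$, which is $\tilde O(d^{3/2}/(\lambda\sqrt T))$ at the recommended epoch size $n=\Theta(T/d)$.

The constant $\lambda$ depends on the covariance of the unmodified features. It can be arbitrarily small when features are nearly collinear, which is when the agents' help is needed. A learner who explores deliberately, by rewarding one feature at a time, has error $\tilde O(d/\sqrt T)$ for every covariance. We ask how close re-training can come to that.

The obstacle is that re-training explores only through its mistakes. Agents modify a non-meaningful feature only if its coefficient is so badly estimated that it looks like their best investment. A coefficient that is moderately wrong attracts nobody, and so it stays wrong.

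The table gives the worst-case number of agents needed for accuracy $\epsilon$, up to factors polynomial in $d$ and $\log(1/\epsilon)$. Agents are *aligned* if they agree on the relative costs of the features. The first row is the standard benchmark, and the others are our results.

| Models the learner may post | Agents | Number of agents |
|---|---|---|
| Arbitrary | any | $1/\epsilon^2$ |
| Total loss within $L$ of the best fit, any schedule | aligned | $1/(L\epsilon^4)$ |
| Least-squares fits, fixed schedule | aligned | $4^d/\epsilon^4$ |
| Least-squares fits, fixed schedule | not aligned | no finite number |

The middle rows have matching upper and lower bounds, in the ranges stated in the theorems. For aligned agents we also find the error for each sufficiently large epoch size: it is $2^d/\sqrt n+\sqrt{n/T}$, up to the same factors. The best epoch size is therefore about $2^d\sqrt T$. With $n=T/d$, the worst-case error does not tend to zero.

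These are minimax statements. The hard population depends on the horizon and, in the last two rows, on the epoch sizes. They are consistent with [2], where the population is fixed while $n$ grows.

## 2 Related Work

Miller, Milli and Hardt [9] relate the design of good incentives to causal inference. Shavit, Edelman and Axelrod [13] and Harris et al. [6] recover causal coefficients from strategic responses when the posted rules are chosen freely or vary enough. Perdomo et al. [10] and Hardt [5] study convergence of re-training under performative feedback. The closest work is [2], whose model and algorithm we use. It shows that minimum-norm tie-breaking can fail and repairs this with a different rule. Our lower bounds hold for every rule. We know of no earlier covariance-free upper or lower bounds for these dynamics.

That myopic least squares can stop learning goes back at least to Lai and Robbins [8]. For greedy bandit algorithms, see Kannan et al. [7] and Slivkins, Xu and Zuo [14]. Sellke [12] proves an $e^{\Omega(d)}$ lower bound for Bayesian incentive-compatible exploration, using a tailored action polytope and a biased prior. Here the actions are coordinate moves and the difficulty comes from the feature covariance.

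We borrow two ideas from numerical linear algebra. Our exponential example uses Wilkinson's matrix for Gaussian elimination with partial pivoting [16]. Our matching bound adapts the growth estimate for discrete empirical interpolation [3, 15]. The algorithm of Section 6 uses maximum-volume selection, as in Gu and Eisenstat [4]. What we add is that label noise and best responses together carry out the pivoting, and that the resulting loss of information is permanent.

## 3 Model

The true parameter is $\beta^*\in[-1,1]^d$. The pairs $(x_t,\xi_t)$ of unmodified features and noise are i.i.d. from a *population*. They satisfy $x_t\in[-1,1]^d$, $\mathbb E x_t=0$, $|\xi_t|\le\sigma$ and $\mathbb E[\xi_t\mid x_t]=0$. Let $\Sigma=\mathbb E\,x_tx_t^\top$. The learner observes $\bar x_t=x_t+\Delta_t$ and $\bar y_t=\beta^{*\top}\bar x_t+\xi_t$.

**Agents' responses.** Each agent independently has one of $q$ types, each of probability at least $\pi_{\min}$. Type $i$ has budget $B^i$ and unit costs $c^i(k)$. Put $a^i(k)=B^i/c^i(k)$, and let $\gamma\ge1$ be such that all these numbers lie in $[1/\gamma,\gamma]$. Facing a model $\beta$, the agent plays
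$$\Delta_t=\operatorname{sgn}(\beta(k))\,a^i(k)\,e_k,\qquad k=\arg\max_j a^i(j)|\beta(j)|,$$
with ties resolved by a fixed order on features. The zero model causes no modification. Agents are **aligned** if the vectors $a^i$ are proportional to one another. Their budgets may still differ.

**Re-training rules.** A *re-training rule* fixes an initial model $\hat\beta_0$ and epoch sizes $n_1,n_2,\dots$ deterministically in advance. After epoch $E$, at time $t=n_1+\dots+n_E$, it posts a minimizer $\hat\beta_E$ of
$$\mathrm{Loss}_t(\beta)=\sum_{s\le t}(\bar x_s^\top\beta-\bar y_s)^2,$$
with arbitrary tie-breaking. The rule may depend on $d$, $T$, $\sigma$ and the type distribution. Algorithm 1 of [2] is the case of equal epochs.

**Worst-case error.** For $R\ge d$, a population is *$R$-regular* if, almost surely,
$$\mathbb E[\xi^2\mid x]\ge\sigma^2/9\qquad\text{and}\qquad x^\top\Sigma^{+}x\le R.$$
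The second condition is invariant under linear changes of coordinates. It does not restrict the rank or the conditioning of $\Sigma$.

A learner has *worst-case error at least $\epsilon$ at time $T$* if there are a $3d$-regular population and two values of $\beta^*$ with the following property. Every estimator based on her first $T$ observations has $\ell_\infty$ error at least $\epsilon$, with probability at least $1/3$, under one of the two values. The estimator may know the population and the agents' types.

Constants $c,C,K>0$ depend only on $\sigma,\gamma,\pi_{\min}$, and $c,C$ may change between occurrences. We write $\|z\|_A^2=z^\top Az$.

**Examples.** Two informal examples show the mechanisms.

*Example 3.1.* Let $\beta^*=e_2$ and $x(3)=-x(1)/\omega$ for a large number $\omega$. Unmodified data determine only the combination $\beta^*(1)-\beta^*(3)/\omega$ of these two coefficients. After $n$ agents modify feature 1, the error on feature 3 is about $\omega/\sqrt n$. If this is large, agents go on to modify feature 3 and the error is repaired. If it is $1/10$, they prefer feature 2 and the error remains.

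*Example 3.2.* Suppose the errors left open by unmodified data are spanned by the columns of
$$\begin{pmatrix}1&0&0\\-1&1&0\\-1&-1&1\\1&1&1\end{pmatrix}.$$
Suppose also that column $j$ dominates the error after epoch $j$. Agents who slightly favor earlier features then modify features 1, 2 and 3 in turn, each time choosing a largest coordinate of the error. Yet every vector in the span satisfies $z(4)=4z(1)+2z(2)+z(3)$. With $d$ features, this reproduces Example 3.1 with $\omega$ of order $2^d$.

## 4 Lower Bounds for Re-Training

**Theorem 4.1 (Lower Bound for Aligned Agents).** *Let $d\ge4$ and let agents be aligned. For every $T$, every re-training rule with all $n_E\ge Kd^2$ has worst-case error at time $T$ at least*
$$c\min\Big\{1,\ \frac{2^d}{\sqrt{n_2}}+\sqrt{\frac{n_2}{T}}\Big\}\ \ge\ c\min\Big\{1,\Big(\frac{4^d}{T}\Big)^{1/4}\Big\}.$$

One might expect diverse costs to help, since they cause more features to be modified. In the worst case they do the opposite.

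**Theorem 4.2 (No Uniform Recovery).** *Let $d\ge\max\{4,q+2\}$, and consider a re-training rule with all $n_E\ge Kd^2$. If agents are not aligned, or if $\hat\beta_0\ne0$, its worst-case error is at least $c$ at every time $T$.*

The constant does not depend on how close the agents are to being aligned. In both theorems, some feature is non-meaningful under one parameter and has a coefficient of the stated order under the other. So the learner cannot tell which features are meaningful.

*Proof sketch.* We perturb a rank-one population at widely separated small scales. Least squares then has a unique solution, and its error is dominated by the weakest direction not yet explored. This lets us prescribe the order in which features are modified. For aligned agents we prescribe Example 3.2. For two types, we choose a direction on which they split, so that comparing their labels leaks a little information about a third feature, as in Example 3.1. We tune that feature's error to a small constant. Agents then turn to the meaningful feature for good, and a two-point argument applies. Appendix A gives the details.

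**Remark 4.3.** The guarantees of [2] already require $n\gtrsim d^2\sqrt T$, so the condition on epoch sizes is mild. Short equal epochs also fail. If $\sigma\le1/(4\gamma^3)$, epochs of any common size $n\ge1$ give worst-case error at least $c/\sqrt{n+d}$ at every time (Appendix A.3).

## 5 Exploration via Estimation Noise

Theorem 4.2 leaves the case of aligned agents and $\hat\beta_0=0$. There the algorithm of [2] attains the bound of Theorem 4.1. We use one property of its tie-breaking scheme with parameter $\alpha$: whenever the minimizer is not unique, it returns one of Euclidean norm at least $\alpha$ [2, Claim B.2].

**Theorem 5.1 (Covariance-Free Recovery Guarantee).** *Let agents be aligned and the population $R$-regular. Let $\delta\in(0,1/2)$ and $\ell=\log(2dT/\delta)$. Re-train with $\hat\beta_0=0$, tie-breaking parameter $\alpha\ge Cd^{3/2}$, and equal epochs of size*
$$n\ge C(4^d+R^2)\,d^6\ell^2/\delta^2 .$$
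*If $T\ge(d+1)n$ is a multiple of $n$, then with probability at least $1-\delta$,*
$$\|\hat\beta_{T/n}-\beta^*\|_2\le\frac{Cd^{9/2}\ell}{\delta}\Big(\frac{2^d}{\sqrt n}+\sqrt{\frac nT}\Big).$$

Take $\delta$ constant and $R$ polynomial in $d$. Up to factors polynomial in $d$ and $\log(1/\epsilon)$, it suffices to run $1/\epsilon^2$ epochs of size $4^d/\epsilon^2$. Both the base and the exponent in $4^d/\epsilon^4$ are therefore sharp.

*Proof sketch.* While the error is large, agents modify nearly its largest coordinate. The successive errors form an almost triangular system, whose inverse has norm $O(2^d)$. Within $d+1$ epochs the error becomes moderate. Anti-concentration of the noise then implies that the untouched features have covariance at least about $1/n$ in every direction. The remaining observations estimate their coefficients to accuracy about $\sqrt{n/T}$. Appendix B gives the details.

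## 6 Approximate Fits and Adaptive Epochs

We now give the learner more freedom. She knows the population and the type distribution, and she decides adaptively when to replace her model. She is *$L$-consistent* if each model $\beta$, at the time $t$ when she posts it, satisfies $\mathrm{Loss}_t(\beta)\le\min\mathrm{Loss}_t+L$. This includes exact least squares, ridge regression with penalty at most $L/d$, and least squares constrained to $[-1,1]^d$.

**Theorem 6.1 (Rate for Approximate Fits).** *Let $L\le T$.*

1. *If $d>20q$ and $L\ge d^2\log(2dT)$, every $L$-consistent learner has worst-case error at least $c(LT)^{-1/4}$ at time $T$. The hard population does not depend on the learner.*
2. *Let agents be aligned and the population $R$-regular, with $\delta,\ell$ as above. If $L\ge Cd\ell$ and $\sqrt{LT}\ge CdR^2\ell$, some $L$-consistent learner has $\ell_2$ error at most $Cd^2\sqrt\ell\,(LT)^{-1/4}$ with probability at least $1-\delta$.*

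*Proof sketch.* If every feature has variance $\sqrt{L/T}$, then after about $\sqrt{LT}$ rounds all admissible models send agents to the same feature. For the upper bound, the learner uses her slack to leave untouched a set of features of nearly maximum volume. This prevents the growth in Example 3.2. Appendix C gives the details.

## 7 Conclusion

Re-training has a covariance-free recovery guarantee, but on a fixed schedule it requires aligned agents, an initial epoch without modification, and about $4^d/\epsilon^4$ observations. The exponential factor comes from fitting the data exactly. The fourth power comes from posting only models that fit the data well. We have not determined how far randomized or adaptive epoch sizes can reduce the exponential factor, or the obstruction of Theorem 4.2, for exact least squares.

## A Proofs of Theorems 4.1 and 4.2

### A.1 Preliminaries

In all lower bounds the noise is independent of $x$ and has density $\varphi(y)=\sigma^{-1}\cos^2(\pi y/2\sigma)$ on $[-\sigma,\sigma]$. Its variance is $(1/3-2/\pi^2)\sigma^2>\sigma^2/9$. We use a sequential form of Le Cam's two-point method.

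**Lemma A.1.** *Fix any learner. Suppose that under $\beta^*$, with probability at least $0.9$,*
$$\sum_{t\le T}(\bar x_t^\top w)^2\le I:=\sigma^2/400.$$
*Then every estimator has $\ell_\infty$ error at least $\|w\|_\infty/2$, with probability at least $0.4$, under $\beta^*$ or under $\beta^*+w$.*

*Proof.* We have $\int((\sqrt\varphi)')^2=\pi^2/(4\sigma^2)$. So the Hellinger affinity between $\varphi$ and its translate by $y$ is at least $1-\pi^2y^2/(8\sigma^2)$.

Let $P,P'$ be the laws of the history under the two parameters. Let $P''$ generate label $t$ from $\beta^*+w$ if $\sum_{s\le t}(\bar x_s^\top w)^2\le I$, and from $\beta^*$ otherwise. Along every history, the squared shifts between $P$ and $P''$ sum to at most $I$. Backward induction, using $(1-a)(1-b)\ge1-a-b$, shows that their affinity is at least $1-\pi^2I/(8\sigma^2)$. Hence their total variation distance is at most $\pi\sqrt I/(2\sigma)<0.1$.

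The laws $P'$ and $P''$ agree on the event in the hypothesis. Thus $P'(F)\ge P(F)-0.2$ for every event $F$. Take $F$ to be the event that the estimate is at distance less than $\|w\|_\infty/2$ from $\beta^*$. ∎

We need two more facts. If a martingale $S_t$ starts at zero and has increments bounded by $B$, Doob's inequality on dyadic blocks gives
$$\mathbb E\sup_{t\ge m}(S_t/t)^2\le16B^2/m.\tag{1}$$
Also, directly from the response formula,
$$\|\beta-e_k\|_\infty\le1/(4\gamma^2)\ \Longrightarrow\ \text{every agent responds to $\beta$ as to $e_k$.}\tag{2}$$

### A.2 Main Proof

**Scripts.** We will take $\beta^*=e_{d-1}$, and feature $d$ will never be modified. A *script* consists of a vector $\omega$ supported on $[d-2]$ and a basis $u_1,\dots,u_{d-1}$ of the hyperplane $\{z:z(d)=\omega^\top z\}$ such that
$$u_j(k)=0\ \text{ for }k<j,\qquad u_j(j)\neq0,\qquad u_{d-1}=e_{d-1}.$$

In *scripted play*, agents respond to $\hat\beta_0$ in epoch 1. If the set of modified features after an epoch is $[j]$ with $0\le j<d-1$, the next epoch's agents respond to a nonzero multiple of $u_{j+1}$. Once that set is $[d-1]$, they respond to $e_{d-1}$ forever. We use three scripts, each with a parameter $\eta>0$.

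*(a) Aligned agents and $\hat\beta_0=0$.* Put $a=a^1$ and $\theta=1-1/d$, and require $\eta\le1/2$. For $j\le d-2$ let
$$u_j=\frac{e_j}{a(j)}-\theta\sum_{k=j+1}^{d-2}\frac{e_k}{a(k)}+\eta\frac{e_d}{a(d)},\qquad \omega(j)=\eta(1+\theta)^{d-2-j}\frac{a(j)}{a(d)}.$$
Summing the geometric series gives $\omega^\top u_j=\eta/a(d)=u_j(d)$. Every agent facing $\pm u_j$ strictly prefers feature $j$.

*(b) $\hat\beta_0\ne0$.* Relabel so that the features chosen by some type against $\hat\beta_0$ form $[j_0]$. Under the hypotheses of either theorem, $1\le j_0\le d-2$. Let $\omega=\eta e_1$ and $u_j=e_j+\omega(j)e_d$.

*(c) Non-aligned agents and $\hat\beta_0=0$.* Relabel so that the ratios $a^i(1)/a^i(2)$ are not all equal. Choose $\theta$ strictly between their extremes and different from all of them. Let
$$u_1=e_1+\theta e_2,\quad u_2=e_2+\eta e_d,\quad u_j=e_j\ (j\ge3),\quad\omega=\eta(e_2-\theta e_1).$$
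Facing $\pm u_1$, some types strictly prefer feature 1 and the rest strictly prefer feature 2.

For large $K$, with probability at least $0.99$, every type makes up at least a $\pi_{\min}/2$ fraction of each of the first two epochs. Condition on any type sequence with this property. Scripted play is then well defined, and each feature $k\le d-2$ is modified in exactly one epoch.

Let $m_k$ be the size of the epoch in which feature $k\le d-1$ is first modified. Let $t_0$ be the end of the epoch in which feature $d-1$ is first modified. These numbers depend neither on $\eta$ nor on the type sequence. Define
$$\psi^2=\sum_{k\le d-2}\omega(k)^2/m_k.$$

Let $\psi_0\le1$ be a small constant, fixed in Lemma A.3. In cases (b) and (c), choose $\eta$ so that $\psi=\psi_0$. In case (a), choose the largest $\eta\le1/2$ with $\psi\le\psi_0$. In that case $m_1=n_2$ and $(2-1/d)^{d-3}\ge2^{d-4}$, so
$$\psi\ge\min\big\{\psi_0,\ 2^{d-5}/(\gamma^2\sqrt{n_2})\big\}.\tag{3}$$

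**The population.** Put $M=\psi_0\sqrt{t_0}$. For large $K$ we have $M\ge\max\{1,\|\omega\|_\infty\}$. Let $u_d=2Me_d$, and let $f_1,\dots,f_d$ be the basis dual to $u_1,\dots,u_d$. Then $f_d=(e_d-\omega)/(2M)$, so $\|f_d\|_\infty\le1/2$.

With $\zeta_t$ uniform on $[-1,1]^d$, set
$$x_t=\sum_{j=1}^d h^{d-j}\zeta_t(j)f_j .$$
For small $h>0$ this lies in $[-1,1]^d$. It is $3d$-regular because $x_t^\top\Sigma^{-1}x_t=3\|\zeta_t\|_2^2$. At $h=0$ it becomes $g_tf_d$, where $g_t=\zeta_t(d)$. We use the same $\zeta_t$, $\xi_t$ and types for all $h$.

**Least squares follows the script.**

**Lemma A.2.** *Almost surely, the following holds for every $t\ge d$ and every sequence of possible modifications $\Delta_1,\dots,\Delta_t$ whose set of modified features is $[j]$, with $0\le j\le d-1$. For small $h$ the least-squares solution $\hat\beta$ is unique, and as $h\to0$:*

- *if $j<d-1$, then $h^{d-j-1}\hat\beta$ converges to a nonzero multiple of $u_{j+1}$;*
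- *if $j=d-1$, then $\hat\beta$ converges to the unique least-squares solution at $h=0$.*

*Proof.* There are countably many such sequences, so fix one. In the basis $(u_i)$, column $i$ of the design matrix is $(h^{d-i}\zeta_s(i)+\Delta_s^\top u_i)_{s\le t}$. For $i>j$ the second term vanishes, and we divide the column by $h^{d-i}$.

The rescaled matrix converges to a matrix $W$. Its first $j$ columns are deterministic, and they are linearly independent by triangularity. Its other entries are independent and uniform. So $W$ has full column rank almost surely. The noise vector is independent of $W$ and has a density, so all coordinates of $W^+\xi$ are nonzero almost surely.

The rescaled error coefficients $b^h$ converge to $W^+\xi$, and
$$\hat\beta-\beta^*=\sum_{i\le j}b_i^hu_i+\sum_{i>j}h^{-(d-i)}b_i^hu_i .$$
Both claims follow. ∎

From now on, the multiples of $u_{j+1}$ in scripted play are the limits given by Lemma A.2. Scripted play thus does not depend on $h$. Given the types, each $|\Delta_t(k)|$ is deterministic, and its sign is determined by the past.

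**Agents never leave the meaningful feature.**

**Lemma A.3.** *For $\psi_0$ small enough and then $K$ large enough, the following has conditional probability at least $0.98$. In scripted play at $h=0$, the least-squares error $z=\hat\beta-\beta^*$ satisfies $\|z\|_\infty\le1/(4\gamma^2)$ at all times $t\ge t_0$.*

*Proof.* The constants $C$ in this proof do not depend on $\psi_0$ or $K$. For $k\le d-1$, with sums over $s\le t$, let
$$N_k=\sum\Delta_s(k)^2,\qquad G_k=\sum\Delta_s(k)g_s,\qquad H_k=\sum\Delta_s(k)\xi_s .$$
Put $b=f_d^\top z$, so that $z(d)=\omega^\top z+2Mb$. The normal equations give
$$z(k)=\frac{H_k-bG_k}{N_k}\quad(k\le d-1),\qquad b=\frac{\sum g_s\xi_s-\sum_kG_kH_k/N_k}{\sum g_s^2-\sum_kG_k^2/N_k}.$$

For $k\le d-2$, the quantities $N_k,G_k,H_k$ do not change after $t_0$, and $cm_k\le N_k\le\gamma^2m_k$. With probability at least $0.98$, for all $t\ge t_0$,
$$\sum_{k\le d-2}\frac{G_k^2+H_k^2}{N_k}\le Cd,\qquad \Big|\sum_k\frac{\omega(k)G_k}{N_k}\Big|+\Big|\sum_k\frac{\omega(k)H_k}{N_k}\Big|\le C\psi,$$
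$$\frac{|G_{d-1}|+|H_{d-1}|}{N_{d-1}}\le\frac C{\sqrt{m_{d-1}}},$$
$$\Big|\sum g_s\xi_s\Big|+\Big|\sum(g_s^2-\tfrac13)\Big|+|G_{d-1}|+|H_{d-1}|\le\frac{Ct}{\sqrt{t_0}}.$$
The first two bounds follow from orthogonality of martingale increments and Markov's inequality. The last two follow from (1) and Markov's inequality. For the third, count time from the first modification of feature $d-1$.

Now $|G_{d-1}|\le\gamma N_{d-1}$ and $d\le\sqrt{t_0}\le t/\sqrt{t_0}$. So the numerator of $b$ has absolute value at most $Ct/\sqrt{t_0}$. For large $K$, its denominator is at least $t/3-Ct/\sqrt{t_0}\ge t/4$, and $|b|\le C/\sqrt{t_0}\le1$. It follows that
$$|z(k)|\le C\sqrt{d/m_k}\le C/\sqrt K\quad(k\le d-1),\qquad |z(d)|\le C\psi+CM/\sqrt{t_0}\le C\psi_0 .$$
Choose $\psi_0$ and then $K$. ∎

Fix an outcome on which Lemmas A.2 and A.3 hold. We claim that for all small enough $h$, the actual modifications up to time $T$ equal the scripted ones. This follows by induction over the finitely many epochs. The first epoch agrees by definition. Before $t_0$, use Lemma A.2 and the strictness of the agents' preferences. From $t_0$ on, use Lemmas A.2 and A.3 with (2), where the preference is also strict. Tie-breaking among least-squares solutions is never invoked.

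**Two indistinguishable alternatives.** Let $c_0=\min\{1,\sigma/(40\gamma)\}$. Define
$$w(k)=\frac{c_0\,\omega(k)}{m_k\psi}\ \ (k\le d-2),\qquad w(d-1)=0,\qquad w(d)=c_0\psi,$$
and $w'=c_0\min\{1,M/\sqrt T\}\,e_d$. Both $\beta^*+w$ and $\beta^*+w'$ lie in $[-1,1]^d$, and $f_d^\top w=0$. In scripted play at $h=0$,
$$\sum_{t\le T}(\bar x_t^\top w)^2\le\gamma^2\sum_{k\le d-2} m_kw(k)^2=\gamma^2c_0^2,\qquad\sum_{t\le T}(\bar x_t^\top w')^2\le\frac{T\,w'(d)^2}{4M^2}\le\frac{c_0^2}4 .$$
Both bounds are strictly below $\sigma^2/400$.

Remove the conditioning on types. On an event of probability at least $0.97$, the actual sums converge to these scripted sums as $h\to0$. By Fatou's lemma, some deterministic $h>0$ satisfies the hypothesis of Lemma A.1 for both $w$ and $w'$. Since $t_0\ge n_2$, the worst-case error is at least
$$\frac{c_0}{2}\max\Big\{\psi,\ \min\{1,\psi_0\sqrt{n_2/T}\}\Big\}.$$
In cases (b) and (c) we have $\psi=\psi_0$, which proves Theorem 4.2. Case (b) and inequality (3) prove Theorem 4.1, whose second inequality is AM–GM. ∎

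### A.3 Proof of Remark 4.3

Take $x_t=h\zeta_t$ and $\beta^*=e_d$, and apply the rescaling argument of Lemma A.2 in the standard basis. Consider the end of an epoch at a time $t\ge d$.

If some features are untouched, their coefficients diverge as $h\to0$ while the others stay bounded. The next epoch then modifies only untouched features. If all features have been modified, the error on feature $k$ tends to $H_k/N_k$, whose absolute value is at most $\gamma\sigma\le1/(4\gamma^2)$. By (2), the next epoch modifies only feature $d$.

So almost surely, for small $h$, feature 1 is modified at most $n+d$ times by time $T$. Apply Fatou's lemma and Lemma A.1 with $w=c\,e_1/\sqrt{n+d}$. ∎

## B Proof of Theorem 5.1

### B.1 Preliminaries

We use two published inequalities.

- [11, Theorem 3.5]. A Hilbert-space martingale starting at zero, with increments of norm at most $B$, satisfies $\Pr(\|S_j\|\ge y)\le2e^{-y^2/(2jB^2)}$.
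- [1, Theorem 1]. Let $V_0\succ0$ be fixed. Let the vectors $v_s$ be predictable and the $\xi_s$ conditionally centered with $|\xi_s|\le\sigma$. Put $\bar V_t=V_0+\sum_{s\le t}v_sv_s^\top$. With probability at least $1-\delta'$, for all $t$,
$$\Big\|\sum_{s\le t}v_s\xi_s\Big\|^2_{\bar V_t^{-1}}\le\sigma^2\log\frac{\det\bar V_t}{\delta'^2\det V_0}.$$

For $t\ge1$ let $V_t=\sum_{s\le t}\bar x_s\bar x_s^\top$ and $Q_t=t\Sigma+\operatorname{diag}(N_1,\dots,N_d)$, where again $N_k=\sum_{s\le t}\Delta_s(k)^2$.

**Lemma B.1.** *For any learner and any $R$-regular population, the following hold for all $t\le T$ with probability at least $1-\delta/2$.*

1. *For all $u,v$: $\ |u^\top(V_t-Q_t)v|\le CR\sqrt{\ell/t}\,\|u\|_{Q_t}\|v\|_{Q_t}$.*
2. *If $t\ge CR^2\ell$, then $Q_t/2\preceq V_t\preceq2Q_t$, and every least-squares solution satisfies $\|\hat\beta-\beta^*\|_{Q_t}^2\le\Lambda:=Cd\ell$.*

*Proof.* Let $\tilde x_s=(\Sigma^+)^{1/2}x_s$. Then $\|\tilde x_s\|_2^2\le R$ and $x_s=\Sigma^{1/2}\tilde x_s$ almost surely. Apply the first inequality to $\sum(\tilde x_s\tilde x_s^\top-\mathbb E\tilde x_s\tilde x_s^\top)$ in Frobenius norm. For each $k$, apply it also to $\sum\Delta_s(k)\tilde x_s$, indexed by the successive modifications of feature $k$. The latter is a martingale because $\Delta_s$ is determined by the past and the agent's type.

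By a union bound, with probability at least $1-\delta/4$ these sums have norms at most $CR\sqrt{t\ell}$ and $C\sqrt{RN_k\ell}$ for all $t\le T$ and all $k$. By Cauchy–Schwarz,
$$\Big|u^\top\Big(\sum x_sx_s^\top-t\Sigma\Big)v\Big|\le CR\sqrt{t\ell}\,\|u\|_\Sigma\|v\|_\Sigma,$$
$$\Big|\sum(u^\top x_s)(\Delta_s^\top v)\Big|\le C\sqrt{dR\ell}\,\|u\|_\Sigma\|v\|_{Q_t}.$$
Since $\|u\|_\Sigma\le\|u\|_{Q_t}/\sqrt t$ and $d\le R$, part 1 follows. So does the matrix comparison in part 2.

For each $D\subseteq[d]$, apply the second inequality on the range of $V_0=\Sigma+\sum_{k\in D}e_ke_k^\top$, with $\delta'=\delta/2^{d+2}$. Take $v_s=\bar x_s$ if $\Delta_s$ is supported on $D$, and $v_s=0$ otherwise. When $D$ is the set of features modified by time $t$, we have $v_s=\bar x_s$ for all $s\le t$, and $cV_0\preceq V_t\preceq CTV_0$. The normal equations then give
$$\|\hat\beta-\beta^*\|_{V_t}^2=\Big\|\sum\bar x_s\xi_s\Big\|_{V_t^+}^2\le C\big(d\log(CT)+\log(1/\delta')\big)\le Cd\ell .\qquad∎$$

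Part 2 also gives the benchmark in the introduction. Posting each $e_k$ for $T/d$ rounds makes $Q_T\succeq c(T/d)I$.

**Rescaling.** For aligned agents, replace $x(k)$ by $x(k)/a^1(k)$ and $\beta(k)$ by $a^1(k)\beta(k)$. This preserves losses, the regularity inequalities and the conclusions of Lemma B.1. It changes norms by a factor of at most $\gamma$. Afterwards $\|\beta^*\|_\infty\le\gamma$, and all agents modify the same largest coordinate of a nonzero posted model, by at least $\gamma^{-2}$. We work in these coordinates.

### B.2 Main Proof

Let $z_E=\hat\beta_E-\beta^*$, and let $D_E$ be the set of features modified in epochs $1,\dots,E$. Then $D_1=\emptyset$, and $D_E$ is determined by the first $E-1$ epochs. Every modified feature is modified throughout some epoch. So on the event of Lemma B.1,
$$\|z_E\|_{n\Sigma}^2\le\Lambda/E,\qquad |z_E(k)|\le C\sqrt{\Lambda/n}\quad(k\in D_E).\tag{4}$$

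**Large errors select pivots.** Let $E_0$ be the first epoch with $\|z_{E_0}\|_\infty<4\gamma d$.

**Lemma B.2.** *On the event of Lemma B.1, $E_0\le d+1$. For $E_0\le E\le T/n$ we can write $z_E=z'+z''$, where $z'$ vanishes on $D_{E_0}$ and*
$$\|z''\|_\infty\le C2^d\sqrt{\Lambda/n}\le1,\qquad\|z''\|_{n\Sigma}\le C2^d\Lambda/\sqrt n .$$

*Proof.* For $j<E_0$, let $k_j$ be the feature that agents choose against $\hat\beta_j$. Then
$$|z_j(k_j)|\ge\|z_j\|_\infty-2\gamma\ge\Big(1-\frac1{2d}\Big)\|z_j\|_\infty\ge1 .$$
Put $v_j=z_j/z_j(k_j)$. By (4),
$$v_j(k_j)=1,\quad\|v_j\|_\infty\le1+\tfrac1d,\quad\|v_j\|_{n\Sigma}\le\sqrt\Lambda,\quad|v_j(k_i)|\le C\sqrt{\Lambda/n}<1\ \ (i<j).$$
The $k_j$ are therefore distinct. Hence $E_0\le d+1$ and $D_{E_0}=\{k_j:j<E_0\}$.

Let $A=(v_j(k_i))_{i,j<E_0}$, and let $A_0$ be its lower triangular part, which has unit diagonal. Forward substitution gives $|(A_0^{-1}y)_i|\le(2+1/d)^{i-1}\|y\|_\infty$, and so $\|A_0^{-1}y\|_1\le2^{d+1}\|y\|_\infty$. Thus, for every vector $p$,
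$$\|p\|_1\le2^{d+1}\big(\|Ap\|_\infty+C\sqrt{\Lambda/n}\,\|p\|_1\big).$$
By the assumption on $n$, this yields $\|p\|_1\le2^{d+2}\|Ap\|_\infty$. In particular $A$ is invertible.

Choose $p$ so that $z''=\sum_jp_jv_j$ agrees with $z_E$ on $D_{E_0}$. By (4), $\|p\|_1\le C2^d\sqrt{\Lambda/n}$, and the bounds follow. ∎

**A moderate error certifies variance.** Let $\mu_E$ be the least eigenvalue of the principal submatrix of $n\Sigma$ indexed by $[d]\setminus D_E$. Let $r_E$ be a corresponding unit eigenvector, padded with zeros. If $D_E=[d]$, set $\mu_E=\infty$.

**Lemma B.3.** *With probability at least $1-\delta$, the event of Lemma B.1 holds and $\sqrt{\mu_{E_0}}\ge c\delta d^{-7/2}$.*

*Proof.* For fixed $E\le d+1$, when $0<\mu_E<\infty$, put
$$Z_E=\mu_E^{-1/2}\sum_{t\le En}(r_E^\top x_t)\xi_t .$$
Condition on the first $E-1$ epochs, which determine $r_E$ and $\mu_E$. Then $Z_E$ is a constant plus $n$ i.i.d. centered terms. Each has variance at least $\sigma^2/(9n)$ and absolute value at most $\sigma\sqrt{R/n}$. The Berry–Esseen theorem gives $\Pr(|Z_E|\le y)\le Cy+C\sqrt{R/n}$. So with probability at least $1-\delta/2$, every $Z_E$ that is defined satisfies $|Z_E|\ge c\delta/d$.

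Assume this event and that of Lemma B.1. Take $E=E_0$ and drop the subscripts. If $\mu=\infty$, there is nothing to prove. If $\mu=0$, then $r$ is orthogonal to every observation, so the minimizer is not unique. Tie-breaking then gives $\|z\|_\infty\ge\alpha/(\gamma\sqrt d)-\gamma\ge4\gamma d$, a contradiction.

Otherwise, let $t=En$. Since $r^\top\Delta_s=0$ for $s\le t$, the normal equations give $\sqrt\mu\,Z=r^\top V_tz$. Decompose $z$ by Lemma B.2. Both $r$ and $z'$ vanish on $D_E$, so
$$r^\top Q_tz=E\mu\,r^\top z'+E\,r^\top(n\Sigma)z'' .$$
Moreover $\|r\|_{Q_t}=\sqrt{E\mu}$ and $\|z'\|_2\le\sqrt d\,(4\gamma d+1)$. Lemma B.1 now yields
$$\frac{c\delta}d\le|Z|\le E\sqrt\mu\,\|z'\|_2+E\|z''\|_{n\Sigma}+CR\sqrt{\frac{\ell\Lambda}n}\le Cd^{5/2}\sqrt\mu+\frac{C(2^d+R)d^2\ell}{\sqrt n}.$$
By the assumption on $n$, the last term is at most half of the left side. ∎

Finally, decompose $z_{T/n}=z'+z''$ by Lemma B.2. If $D_{E_0}=[d]$, then $z'=0$. Otherwise, (4) and Lemma B.3 give
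$$\|z'\|_2\le\frac{\|z_{T/n}\|_{n\Sigma}+\|z''\|_{n\Sigma}}{\sqrt{\mu_{E_0}}}\le\frac{Cd^{7/2}}\delta\Big(\sqrt{\frac{\Lambda n}T}+\frac{2^d\Lambda}{\sqrt n}\Big).$$
Adding $\|z''\|_2\le C2^d\sqrt{d\Lambda/n}$ and substituting $\Lambda=Cd\ell$ proves the theorem. ∎

## C Proof of Theorem 6.1

For any least-squares solution $\hat\beta$ at time $t$, we have $\mathrm{Loss}_t(\beta)-\min\mathrm{Loss}_t=\|\beta-\hat\beta\|_{V_t}^2$.

### C.1 Lower Bound

Let $\rho=\sqrt{L/T}$, let $x$ be uniform on $\{\pm\sqrt\rho\}^d$, and let $\beta^*=e_d$. This population is $d$-regular. Apply Lemma B.1 with $\delta=0.1$, and put $t_0=\lceil C_1\sqrt{LT}\rceil$ for a large constant $C_1$. Since $t_0\ge C_1L$, part 2 of the lemma applies from time $t_0$ on.

With probability at least $0.95$, every model $\beta$ newly posted at a time $t\in[t_0,T]$ satisfies
$$C_1L\,\|\beta-\beta^*\|_2^2\le\|\beta-\beta^*\|_{Q_t}^2\le4L+2\Lambda\le CL .$$
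For large $C_1$, (2) shows that such a model sends every agent to feature $d$.

The last model posted before time $t_0$ may stay in force for a long time, but it causes at most $q$ features to be modified. Some fixed $k<d$ is among them with probability at most $q/(d-1)\le0.05$. So with probability at least $0.9$, feature $k$ is modified at most $t_0$ times, and
$$\sum_{t\le T}\bar x_t(k)^2\le2T\rho+2\gamma^2t_0\le C\sqrt{LT}.$$
Apply Lemma A.1 with $w=c(LT)^{-1/4}e_k$. ∎

### C.2 Upper Bound

Use the rescaled coordinates of Appendix B, and assume the event of Lemma B.1. Let $n=\lfloor\sqrt{LT}/(2d)\rfloor$ and $A=\kappa\Sigma$, where $\kappa=C_2d^3n/L$ for a large constant $C_2$.

**Volumes.** Define $\operatorname{vol}(U)=\det A_{UU}$, with $\operatorname{vol}(\emptyset)=1$. Call $U\subseteq[d]$ *good* if its volume is at least a quarter of the maximum over all subsets. For good $U$ and $k\notin U$, let $u_k=e_k-A_{UU}^{-1}A_{Uk}$, where the second term is padded with zeros. Then $Au_k$ vanishes on $U$. For $j\in U$, Schur complements give
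$$\frac{\operatorname{vol}(U+k)}{\operatorname{vol}(U)}=\|u_k\|_A^2,\qquad\frac{\operatorname{vol}(U-j)}{\operatorname{vol}(U)}=(A_{UU}^{-1})_{jj},$$
$$\frac{\operatorname{vol}(U+k-j)}{\operatorname{vol}(U)}=u_k(j)^2+\|u_k\|_A^2\,(A_{UU}^{-1})_{jj}.$$
Each ratio is at most 4, so
$$\|u_k\|_A^2\le4,\qquad\|u_k\|_\infty\le2,\qquad A_{UU}\succeq I/(4d).\tag{5}$$

**The learner.** She posts the zero model for $n$ rounds. She starts with a set $U$ of maximum volume and with $D=\emptyset$. While some feature $k$ lies outside $U\cup D$, she does the following.

1. She computes a minimizer $\tilde\beta$ of the loss over $\|\beta\|_\infty\le\gamma$.
2. She posts $\tilde\beta+4\gamma d\,u_k$ for $n$ rounds. Let $j$ be the feature that agents modify.
3. She adds $j$ to $D$ and replaces $U$ by $(U\cup\{k\})\setminus\{j\}$.

She then leaves the last model in place, and outputs a least-squares solution at time $T$.

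**The set $U$ stays good.** Since $u_k(k)=1$, the agents' choice satisfies $|u_k(j)|\ge1-1/(2d)$. Hence $j\in U\cup\{k\}$. Each step therefore keeps $U$ and $D$ disjoint, preserves $|U|$ and enlarges $D$. It multiplies the volume by at least $(1-1/(2d))^2$. There are at most $d$ steps and $(1-1/(2d))^{2d}\ge1/4$, so $U$ stays good. The loop ends by time $(d+1)n\le T$, with $D=[d]\setminus U$.

**Consistency.** Each model in the loop is posted at a time $t\in[n,dn]$, where part 2 of Lemma B.1 applies. Since $\beta^*$ is feasible in step 1,
$$\|\tilde\beta-\hat\beta\|_{V_t}^2\le2\Lambda\le L/4.$$
Since $u_k$ vanishes on all features modified so far, (5) gives
$$\|4\gamma d\,u_k\|_{V_t}^2\le32\gamma^2d^2\,t\,\|u_k\|_\Sigma^2\le128\gamma^2d^3n/\kappa\le L/4 .$$
By the triangle inequality, the posted model has excess loss at most $L$. The learner can check this condition. If it ever fails, which happens only outside the event of Lemma B.1, she abandons the loop and posts a least-squares solution. So she is always $L$-consistent.

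**Accuracy.** With the final $U$ and $D$, write the final error as $z=\sum_{k\in D}z(k)u_k+r$, where $r$ is supported on $U$. Each feature in $D$ was modified at least $n$ times, so $\sum_{k\in D}z(k)^2\le C\Lambda/n$. By (5), the first term has Euclidean norm at most $Cd\sqrt{\Lambda/n}$.

The two terms are $A$-orthogonal, so
$$\|r\|_2^2\le4d\,\|r\|_A^2\le4d\,\|z\|_A^2\le4d\kappa\Lambda/T .$$
Substituting $n$, $\kappa$ and $\Lambda$ bounds both terms by $Cd^2\sqrt\ell\,(LT)^{-1/4}$. ∎
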